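# Exact Convex Proxies for Non-Convex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The proxy-Lagrangian game of Cotter, Jiang and Sridharan enforces non-differentiable constraints while differentiating only surrogates. Its solution is feasible for the original constraints, but is compared only with models that satisfy the surrogates, and there may be no such models.

We remove this gap for a large class of problems on linear and kernel models with bounded scores. We construct *exact* proxies: convex functions of a constant number of powers of the score, which can be rounded to a randomized score at no cost. They let stochastic gradient descent match the best mixture of models satisfying the *original* constraints, at the rate $O(1/\sqrt T)$, with no oracle and no margin assumption on the data.

For the logistic, squared, exponential and hinge losses, we determine exactly which systems of rate constraints can be handled. They include coverage, recall, churn, demographic parity and equal opportunity. Every system outside our class is as hard as agnostically learning halfspaces. Exact proxies also exist for all non-degenerate real-analytic losses, convex or not. Finally, we determine the least dimension of an exact convex proxy, up to a constant factor, for essentially any loss.

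## 1 Introduction

We study the problem of finding a scoring function of least expected loss among those that meet $m$ constraints:

$$
\min_{\theta\in\Theta}\ g_0(\theta)\quad\text{s.t.}\quad \forall i\in[m].\ g_i(\theta)\le 0,
\qquad g_i(\theta):=\mathbb E\big[c_i(f(x;\theta),y;x)\big].\tag{1}
$$

The expectation is over a population or a training set, with labels $y\in\{\pm1\}$. Scores lie in $I:=[-B,B]$, where $B\ge1$. We normalize so that $0\le c_0\le L$ and $|c_i|\le1$ for $i\ge1$. Usually $c_0=\ell(ys)$ is a margin loss of the score $s$.

Unless stated otherwise, models are linear: $f(x;\theta)=\langle\theta,\psi(x)\rangle\in I$, with $\psi(x)\in\mathbb R^d$, $\|\psi(x)\|_2\le1$ and $\|\theta\|_2\le D$ for some $D\geq 1$. The $g_i$ extend to randomized predictors by taking expectations. We write $\mathrm{OPT}$ for the infimum of $g_0$ over feasible *distributions* on $\Theta$, which is at most the value of (1).

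The motivating case is that of *rate constraints*:

$$
c_i(s,y;x)=\alpha_i(x,y)\,\mathbf 1_{s>0}+\beta_i(x,y),\qquad |\alpha_i|+|\beta_i|\le1.\tag{2}
$$

These express the 80% rule, equal opportunity, and bounds on coverage, recall or churn (Goh et al., 2016; Hardt et al., 2016). They make (1) non-convex and discontinuous, even for logistic regression.

### 1.1 The Proxy Gap

Cotter, Jiang and Sridharan (2019) let the $\theta$-player replace each constraint with a convex upper bound, while the $\lambda$-player keeps the original. Their Theorem 2 gives feasibility for the original constraints and optimality relative to the *proxy*-feasible models. As they point out, this is no better than the guarantee obtained by relaxing the constraints for both players.

The gap can be total. Take the constraint $\Pr\{f>0\}\le1/2$ with centered features. Any convex upper bound on $\mathbf 1_{s>0}$ is at least $1$ at $s=0$. By Jensen's inequality no model satisfies the proxy constraint, although $\theta=0$ satisfies the original with room to spare.

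### 1.2 Introducing Exact Proxies

A proxy needs to upper bound the loss of the predictor that we deploy. It does not need to upper bound the loss of the comparator. We use this freedom by deploying a predictor from outside the model class.

For a loss $c:I\times\{\pm1\}\to\mathbb R$, let $V(c)$ be the closed convex hull of the pairs $(c(s,+1),c(s,-1))$. These are the loss vectors of randomized scores, together with their limits.

**Definition 1.** *An exact convex proxy of dimension $N$ for $c$ consists of a convex set $W\subseteq\mathbb R^N$, a map $\phi:\Theta\to W$, and convex functions $\tilde c(\cdot\,;x,y):W\to\mathbb R$ with two properties.*

- *Lifting: $\tilde c(\phi(\theta);x,y)\le c(f(x;\theta),y)$ for all $\theta,x,y$.*
- *Rounding: for all $w,x$, there is a $v\in V(c)$ with $v_y\le\tilde c(w;x,y)$ for both labels $y$.*

For an example, ignore the bound on scores and take $c(s,y)=(1-ys)^2+a_y\mathbf 1_{s>0}$ with $a_+,a_-\ge0$. Let $\mu_1$ and $\mu_2\ge\mu_1^2$ stand in for $s$ and $s^2$, which are linear in $\phi(\theta)=(\theta,\theta\theta^\top)$. The function

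$$
1-2y\mu_1+\mu_2+a_y\,(\mu_1)_+^2/\mu_2
$$

is convex, and equals $c(s,y)$ at $(s,s^2)$. If $\mu_1\le0$, round to $\mu_1$. Otherwise, round to $\mu_2/\mu_1$ with probability $\mu_1^2/\mu_2$, and to $0$ with the remaining probability. For neither label does the expected loss exceed the proxy.

This example appears to depend on the loss being a polynomial. Our main finding is that it does not.

### 1.3 Contributions

In Section 3 we attach to each loss a *proxy degree* $k$, defined by a one-dimensional sandwiching problem. We prove that the smallest exact convex proxy of any form has dimension of order $d^k$.

Section 4 shows that the proxy degree is finite in two broad settings. The first is a standard convex loss under rate constraints that never push the two labels in opposite directions. The second is a real-analytic problem whose conditional risks are never constant. In both, the degree is *independent of the target accuracy*.

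Section 5 turns these proxies into a two-player algorithm. Over a Euclidean ball of fixed radius, for a fixed loss and feasibility margin, it reaches objective $\mathrm{OPT}+\epsilon$ and violation $\epsilon$ in polynomial time from $O(\log(m+2)/\epsilon^2)$ examples, in any dimension. We then show that the condition on the constraints is necessary, and that the same guarantee is NP-hard to achieve with a mixture of linear models. Section 6 assembles the procedure and states its limitations.

## 2 Related Work

Later work on the proxy-Lagrangian game also compares with surrogate-feasible models (Cotter et al., 2019; Narasimhan et al., 2019). Agarwal et al. (2018) reach the true optimum using a cost-sensitive classification oracle, which is NP-hard to implement for halfspaces. Chamon et al. (2023) reach it using a non-convex oracle and a margin assumption. Woodworth et al. (2017) prove that hinge-loss learning under equalized odds is hard even for improper learners, assuming that random XOR formulas are hard to refute. For bounded scores, our results show that equal opportunity behaves differently.

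The closest positive result is the *loss outcome indistinguishability* of Gopalan et al. (2023). They show that a learner need only control the difference $\Delta(s)=c(s,+1)-c(s,-1)$. Their argument covers any loss for which $\Delta$ is a polynomial, such as the logistic loss plus a label-independent penalty. Hu et al. (2023) develop this approach for constrained problems, where general non-convex constraints require accuracy on the level sets of every model. For recall or equal opportunity, $\Delta$ is discontinuous and cannot be uniformly approximated by polynomials. Our certificates need to be close to $\Delta$ only near optimal scores.

### 2.1 Alternative Approaches

One could approximate the loss uniformly by a polynomial, and learn in the corresponding feature space (Shalev-Shwartz et al., 2011). The degree then grows with the accuracy, at least logarithmically for sigmoids. One-sided approximations are used in reliable learning (Kanade and Thaler, 2014). Goel et al. (2017) control a false-positive rate together with a convex loss on the positive examples, in time $2^{O(1/\epsilon)}\mathrm{poly}(d)$. We use the same kind of polynomial features as these works, but at a fixed degree.

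The theory of consistent surrogates asks a convex loss to recover the Bayes-optimal prediction (Ramaswamy and Agarwal, 2016). The role of matching Bayes risks in Lemma 1 is familiar from the embedding framework of Finocchiaro et al. (2019). Definition 1 asks for more, since the surrogate must also match every member of a misspecified model class.

## 3 Starting Point: The Proxy Degree

For $p\in[0,1]$, let $p_+:=p$ and $p_-:=1-p$. Define the conditional risk and the Bayes risk by

$$
\bar c(s,p):=\sum_y p_y\,c(s,y),\qquad H(p):=\inf_{s\in I}\bar c(s,p).
$$

**Definition 2.** *A certificate for $c$ at $p$ is a polynomial $q$ such that*

$$
H(p)+(\mathbf 1_{y=+1}-p)\,q(s)\le c(s,y)\qquad\text{for all }s\in I,\ y\in\{\pm1\}.\tag{3}
$$

*The proxy degree of $c$ is the least $k$ such that every $p\in(0,1)$ has a certificate of degree at most $k$, or $\infty$ if there is no such $k$. A family of losses is $(k,G)$-certified if all its members have such certificates, with coefficient vectors of Euclidean norm at most $G$.*

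Two reformulations will be useful. First, if polynomials $Q_y\le c(\cdot,y)$ satisfy $\sum_yp_yQ_y\equiv H(p)$, then $q=Q_+-Q_-$ is a certificate. Second, let $R:=\bar c(\cdot,p)-H(p)$ be the excess risk. Then (3) reads $R+(\mathbf 1_{y=+1}-p)(\Delta-q)\ge0$, so it suffices that

$$
|\Delta-q|\le R\quad\text{on }I.\tag{4}
$$

For $q(s)=\sum_{j=0}^kq_js^j$ and $\mu\in\mathbb R^k$, write $q[\mu]:=q_0+\sum_{j\ge1}q_j\mu_j$. Certificates $q^p$, indexed by $p\in\mathcal P\subseteq(0,1)$, define a proxy

$$
\tilde c(\mu,y):=\sup_{p\in\mathcal P}\ \big\{H(p)+(\mathbf 1_{y=+1}-p)\,q^p[\mu]\big\}.\tag{5}
$$

**Lemma 1.** *Let $c$ be bounded. The function (5) is convex in $\mu$, and $\tilde c((s,\dots,s^k),y)\le c(s,y)$ for $s\in I$. At any $\mu$ where it is finite for both labels, the following hold.*

1. *If $\mathcal P=(0,1)$, then some $v\in V(c)$ has $v_y\le\tilde c(\mu,y)$ for both $y$.*
2. *Let $\mathcal P=\{(2j-1)/2M:j\in[M]\}$, and choose scores $s_p$ with $\bar c(s_p,p)\le H(p)+1/M$. Some distribution on two of these scores satisfies, for both $y$,*

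$$
\mathbb E\,c(s,y)\le\tilde c(\mu,y)+\frac{2+\sup|\Delta|+\max_{p\in\mathcal P}|q^p[\mu]|}{2M}.
$$

*Proof.* In Appendix A. ∎

No other convex formulation does better than this construction, beyond a constant factor in dimension.

**Theorem 1.** *Let $c$ be bounded, and suppose that at each point of $I$ the map $s\mapsto(c(s,+1),c(s,-1))$ is continuous from at least one side within $I$. Let $f(x;\theta)=\langle\theta,x\rangle$ with $x\in\{\pm1\}^d$ and $\|\theta\|_1\le B$.*

*If $c$ has proxy degree $1\le k<\infty$, then for large $d$ the least dimension of an exact convex proxy lies between $C^{-1}d^k$ and $kd^k$, where $C$ depends only on $c$. If the proxy degree is infinite, the least dimension grows faster than every polynomial in $d$.*

*Proof.* In Appendix A. ∎

## 4 Problems of Bounded Proxy Degree

### 4.1 Rate Constraints

Call a loss $\ell$ *regular* if it is $C^4$ on $I$, with $\ell''>0$ and $\ell'(0)<0$. The logistic, squared and exponential losses are regular. On a single example, the Lagrangian of a rate-constrained problem has the form

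$$
c(s,y)=\omega\,\ell(ys)+a_y\mathbf 1_{s>0}+b_y,\qquad 0<\omega\le1,\quad|a_y|,|b_y|\le1.\tag{6}
$$

**Theorem 2.** *Consider the losses (6).*

1. *If $\ell$ is regular, those with $a_+a_-\ge0$ are $(k,G)$-certified, where $k$ and $G$ depend only on $\ell$ and $B$. For the squared loss, $k=2$ and $G$ is an absolute constant.*
2. *If $\ell$ is the hinge loss and $0<\kappa\le1/2$, those with $a_+a_-\ge0$ and $\omega\ge\kappa$ are $(k,G)$-certified, where $k=O(B^2\log(B/\kappa))$ and $G$ depends only on $B$ and $\kappa$.*
3. *In either case, those with $a_+a_-<0$ have infinite proxy degree.*

*Proof.* In Appendix B. ∎

The difficult values of $p$ are those at which the threshold $0$ ties with a positive score $\tau$. A certificate must then be tight at both points, and its coefficients must stay bounded as $\tau\to0$.

**Definition 3.** *The rate constraints (2) are coherent if, for every $x$ and every $\lambda\in\mathbb R_+^m$,*

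$$
\Big(\sum_i\lambda_i\alpha_i(x,+1)\Big)\Big(\sum_i\lambda_i\alpha_i(x,-1)\Big)\ge0.
$$

Each of the following systems is coherent, for any number of overlapping groups determined by $x$:

- constraints that ignore the label, such as coverage, churn, demographic parity and the 80% rule;
- constraints on positive examples only, such as recall and equal opportunity;
- constraints on negative examples only, such as false-positive rates.

Equalized odds is not coherent. Neither is demographic parity imposed together with equal opportunity.

### 4.2 Smooth Non-Convex Problems

**Theorem 3.** *Let $\mathcal C$ be a compact subset of a finite-dimensional space of losses that are real-analytic on a neighborhood of $I$. Suppose that $\bar c(\cdot,p)$ is non-constant for every $c\in\mathcal C$ and $p\in[0,1]$. Then $\mathcal C$ is $(k,G)$-certified for some finite $k$ and $G$.*

*Proof.* In Appendix B. ∎

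For example, the squared error of a sigmoid unit $\varsigma(s)$ has conditional risk $\varsigma^2-2p\varsigma+p$. It therefore has an exact convex proxy of fixed degree.

For a constrained example, take the logistic loss in (6) with $\omega\ge\kappa>0$, and replace the indicator by a sigmoid of any fixed slope. Every conditional risk is analytic and unbounded on $\mathbb R$, hence non-constant on $I$. So *all* sigmoid-relaxed rate constraints have exact convex proxies, whether or not they are coherent.

For a single analytic loss we obtain a complete answer.

**Corollary 1.** *A real-analytic loss has infinite proxy degree if and only if $\bar c(\cdot,p)$ is constant for some $p\in(0,1)$ and $\Delta$ is not a polynomial. Otherwise it is $(k,G)$-certified for some finite $k$ and $G$.*

*Proof.* If $\Delta$ is a polynomial, take $q=\Delta$. If $R\equiv0$ at some $p\in(0,1)$, then (3) forces $q=\Delta$. If one label has constant loss, some score $s^*$ is optimal for both labels, and $q\equiv\Delta(s^*)$ works. Theorem 3 covers the remaining cases. ∎

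## 5 Optimization with Exact Proxies

Suppose that some distribution $\nu'$ on $\Theta$ has $g_i(\nu')\le-\gamma<0$ for all $i\in[m]$. This margin refers to the original constraints. Let $\kappa:=\gamma/(2(L+\gamma))$.

For a probability vector $\lambda=(\lambda_0,\dots,\lambda_m)$, let $\hat\lambda$ be $\lambda$ with $\lambda_0$ replaced by $\max\{\lambda_0,\kappa\}$. The per-example Lagrangian is

$$
c^{\lambda,x}(s,y):=\sum_{i=0}^m\hat\lambda_i\,c_i(s,y;x).
$$

We lift $\theta$ to $\phi(\theta):=(\theta,\theta^{\otimes2},\dots,\theta^{\otimes k})$, which lies in the ball $W$ of radius $\sqrt kD^k$. For $w\in W$, let $\mu_j(w,x):=\langle w_j,\psi(x)^{\otimes j}\rangle$. Write $\tilde c^{\lambda,x}$ for the proxy (5) on the grid of Lemma 1, with $M=\lceil\sqrt T\rceil$.

> **Algorithm 1** (ExactProxyLagrangian)
>
> 1. Initialize $\lambda^{(1)}$ to be uniform, and $w_{\rm hi}=w_{\rm lo}=0$.
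> 2. For $t\in[T]$:
>    - Let $w$ refer to $w_{\rm hi}$ if $\lambda^{(t)}_0\ge\kappa$, and to $w_{\rm lo}$ otherwise.
>    - Let $h^{(t)}$ be the predictor that, on input $x$, rounds $\mu(w,x)$ for the loss $c^{\lambda^{(t)},x}$ as in Lemma 1.
>    - Draw $(x_t,y_t)$, and let $r^{(t)}_i=\mathbb E_{s\sim h^{(t)}(x_t)}\,c_i(s,y_t;x_t)$.
>    - Update $w$ by a subgradient step on $\tilde c^{\lambda^{(t)},x_t}(\mu(w,x_t),y_t)$, with step size $\sqrt kD^k/(G\sqrt T)$, and project onto $W$.
>    - Let $u^{(t)}_0=-\sum_{i\ge1}\lambda^{(t)}_ir^{(t)}_i$, and $u^{(t)}_i=\lambda^{(t)}_0r^{(t)}_i$ for $i\ge1$.
>    - Update $\lambda^{(t+1)}_i\propto\lambda^{(t)}_i\exp\big(u^{(t)}_i\sqrt{2\ln(m+1)/T}\big)$.
> 3. Return the predictor $\bar h$ that uses $h^{(t)}$ with probability proportional to $\lambda^{(t)}_0$.

The simplex of multipliers and the weighting by $\lambda_0$ are due to Cotter, Jiang and Sridharan (2019). Our multiplier update is the $\Phi$-regret scheme of Gordon et al. (2008), restricted to the $m+1$ deviations that the analysis needs. This replaces a factor of $\sqrt{m\log m}$ by $\sqrt{\log m}$.

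**Theorem 4.** *Suppose that the losses $c^{\lambda,x}$ are $(k,G)$-certified, with $k\ge1$. Define*

$$
\epsilon_T:=\frac{3G\sqrt kD^k+(L+2)\big(1+\sqrt{2\ln((m+2)/\delta)}\big)}{\sqrt T}.
$$

*If $\epsilon_T\le\gamma/4$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$
g_0(\bar h)\le\mathrm{OPT}+\frac{2\epsilon_T}{\kappa}
\qquad\text{and}\qquad
g_i(\bar h)\le\frac{2\epsilon_T}{\kappa}\quad\text{for all }i\in[m].
$$

*Proof.* In Appendix C. ∎

Combining this with Theorem 2 gives our main result.

**Corollary 2.** *Fix $B$, $\gamma$, and a loss that is regular or the hinge. There is a constant $k$ such that, under any coherent rate constraints, Algorithm 1 achieves objective $\mathrm{OPT}+\epsilon$ and violation $\epsilon$ with probability $1-\delta$ after*

$$
T=O\!\left(\frac{D^{2k}+\log((m+2)/\delta)}{\epsilon^2}\right)
$$

*iterations, for any $\epsilon\in(0,1]$. The running time is polynomial in $T$, $d$ and $m$. The same holds whenever the losses $c^{\lambda,x}$ lie in a fixed family satisfying Theorem 3.*

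### 5.1 Matching Lower Bounds

Coherence cannot be dropped, and neither can rounding or the non-degeneracy condition. In the first two parts below, $\Theta$ is the Euclidean ball of radius $B$.

**Theorem 5.**

1. *Let $x=(z,\psi)$, and let the coefficients $\alpha_i$ depend only on $(z,y)$. If they are not coherent, there is an $\eta>0$ with the following property. Suppose that an algorithm is given thresholds $b_i$ for which some model satisfies the constraints $\mathbb E[\alpha_i\mathbf 1_{f>0}]\le b_i$ with margin $\eta$. Suppose also that, with probability $0.9$, it returns a predictor of any form that violates them by at most $\eta$. Then it uses $\Omega(d)$ examples. Moreover, with polynomial overhead, it learns halfspaces to error $1/4$ whenever some halfspace has error at most $\eta$.*
2. *Let $\ell$ be regular, and impose one coverage constraint with margin $1/4$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(d,1/\epsilon)$ returns an $\epsilon$-optimal, $\epsilon$-feasible distribution on $\Theta$.*
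3. *Let $c$ be real-analytic with infinite proxy degree, and take the models of Theorem 1 without constraints. No statistical query algorithm achieves $\mathrm{OPT}+\epsilon$, for every fixed $\epsilon>0$, using $d^{O(1)}$ queries of tolerance $d^{-O(1)}$ with exponents independent of $\epsilon$.*

*Proof.* In Appendix D. ∎

For every constant $\eta>0$, the halfspace problem in part 1 has no polynomial-time algorithm if random $K$-XOR formulas are hard to refute (Daniely, 2016). The same follows if worst-case lattice problems cannot be approximated to polynomial factors in subexponential time (Tiegel, 2023). Under either assumption, a family of rate constraints with arbitrary thresholds is tractable exactly when it is coherent.

## 6 Overall Procedure

**Computation.** The tensors in Algorithm 1 never need to be formed. Each $w_j$ is a linear combination of the $\psi(x_t)^{\otimes j}$, so $\mu(w,x)$ and $\|w\|$ can be computed from inner products. In particular, kernel models are covered. Rounding is a linear program over $M$ scores and two labels.

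Certificates need only be approximate. If (3) is violated by at most $\eta$, then subtracting $\eta$ from (5) restores the lifting property and adds $\eta$ to the rounding error. The losses of Section 4 are uniformly Lipschitz on each side of $0$. Such a certificate can therefore be found in time $\mathrm{poly}(1/\eta)$, by imposing (3) on a fine grid and solving for $k+1$ bounded coefficients.

**Shrinking and evaluation.** On a training set, the linear program of Cotter, Jiang and Sridharan (2019) applies unchanged to $h^{(1)},\dots,h^{(T)}$. It gives a mixture of at most $m+1$ of them with the same guarantees. To score a new example, we sample one of these predictors and round. Rounding reads $\alpha_i(x,\pm1)$, so group membership must be available at prediction time.

**Non-linear models.** For an arbitrary class with scores in $I$, the $\theta$-player can call an oracle that minimizes $\mathbb E\,\tilde c^{\lambda,x}((f,\dots,f^k),y)$ to within $\rho$, and round the result. Theorem 4 then holds with $D$ replaced by $B$ and with $\rho$ added to $\epsilon_T$ (Appendix C). The oracle's loss is a maximum of polynomials with bounded coefficients. It is therefore Lipschitz and weakly convex in the score, with constants independent of $T$, yet the comparator is still the true constrained optimum.

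**Limitations.** We treat binary labels and regard $B$ as a constant. Apart from the squared loss, we do not claim that the constants are polynomial in $B$. We have not evaluated the method experimentally.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
- L. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. IEEE Trans. Inf. Theory, 2023.
- A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019. arXiv:1804.06500.
- A. Cotter et al. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. JMLR, 2019.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- J. Finocchiaro, R. Frongillo, B. Waggoner. An embedding framework for consistent polyhedral surrogates. NeurIPS, 2019.
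- S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.
- G. Goh, A. Cotter, M. Gupta, M. Friedlander. Satisfying real-world goals with dataset constraints. NeurIPS, 2016.
- P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML, 2008.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. ICML, 2023.
- V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT, 2014.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- H. Narasimhan, A. Cotter, M. Gupta. Optimizing generalized rate metrics through game equilibrium. arXiv:1909.02939, 2019.
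- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- T. Schaefer. The complexity of satisfiability problems. STOC, 1978.
- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
- A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.

## Appendix A: Proofs of Rounding and Dimension Bounds

**Proof of Lemma 1.** The function (5) is a supremum of affine functions, and the bound at $(s,\dots,s^k)$ is (3). For $p\in[0,1]$ and $p'\in\mathcal P$, using the index $p'$ for both labels gives

$$
\sum_yp_y\,\tilde c(\mu,y)\ge H(p')+(p-p')\,q^{p'}[\mu].\tag{7}
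$$

For part 1, take $p'=p$. The resulting inequality extends to $p\in\{0,1\}$ because $H$ is Lipschitz. By the minimax theorem,

$$
\min_{v\in V(c)}\max_y\big(v_y-\tilde c(\mu,y)\big)=\max_{p\in[0,1]}\Big(H(p)-\sum_yp_y\tilde c(\mu,y)\Big)\le0.
$$

For part 2, take the grid point $p'$ nearest to $p$, so that $|p-p'|\le1/2M$. Then

$$
\bar c(s_{p'},p)\le H(p')+1/M+(p-p')\Delta(s_{p'}).
$$

Subtract (7), and apply the minimax theorem over mixtures of the $s_{p'}$. The optimal loss vector can be taken on the boundary of a planar polygon, so two scores suffice. ∎

**Proof of Theorem 1.**

**Upper bound.** Let $\phi(\theta)=(\theta^{\otimes j})_{j\in[k]}$, let $W$ be the convex hull of $\phi(\Theta)$, and let $\mu_j=\langle w_j,x^{\otimes j}\rangle$. With $\mathcal P=(0,1)$, the function (5) is at most $\sup c$ on $W$. Lemma 1 shows that it is an exact proxy.

**A finite witness.** Suppose that some $p\in(0,1)$ has no certificate of degree less than $k$. We show that $N=\Omega(d^k)$, which proves both lower bounds. The argument uses the pattern matrix method of Sherstov (2011).

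Certificates at $p$ are exactly the polynomials that lie between

$$
q_{\rm lo}(s):=\frac{H(p)-c(s,-1)}{p}\qquad\text{and}\qquad q_{\rm hi}(s):=\frac{c(s,+1)-H(p)}{1-p}.
$$

These satisfy $q_{\rm lo}\le q_{\rm hi}$, and both are bounded in absolute value by some $A$.

For $K$ a power of two and $u\in\{\pm1\}^K$, let $s(u):=(B/K)\sum_ju_j$. The values of $s(u)$ form nested grids with dense union. Suppose that on every grid some polynomial of degree less than $k$ lay between $q_{\rm lo}$ and $q_{\rm hi}$. These polynomials would be bounded on $k$ fixed points, so a subsequence would converge. By one-sided continuity the limit would be a certificate, a contradiction.

Fix a $K$ for which no such polynomial exists. Averaging over permutations of the coordinates turns a polynomial in $u$ into a polynomial in $s(u)$ of no larger degree. Hence the compact box

$$
\{P:\ q_{\rm lo}(s(u))\le P(u)\le q_{\rm hi}(s(u))\text{ for all }u\}
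$$

is disjoint from the subspace of polynomials of degree less than $k$. Separating the two gives a function $\xi$ on $\{\pm1\}^K$, with Fourier coefficients $\hat\xi(S)=0$ for $|S|<k$, such that

$$
\mathbb E_u\min\big\{\xi(u)\,q_{\rm lo}(s(u)),\ \xi(u)\,q_{\rm hi}(s(u))\big\}\ge1.\tag{8}
$$

**A low-rank matrix.** Take an exact proxy of dimension $N$. The rounding property gives $\sum_yp_y\tilde c(w;x,y)\ge H(p)$, that is,

$$
\frac{H(p)-\tilde c(w;x,-1)}{p}\le\frac{\tilde c(w;x,+1)-H(p)}{1-p}\qquad\text{on }W.
$$

The left side is concave, the right side is convex, and both are finite on $W$. By Fenchel duality (Rockafellar, 1970, Theorem 31.1), an affine function $A_x$ lies between them. The matrix $Q(\theta,x):=A_x(\phi(\theta))$ has rank at most $N+1$. By the lifting property, its entries lie between $q_{\rm lo}(\langle\theta,x\rangle)$ and $q_{\rm hi}(\langle\theta,x\rangle)$.

**The rank bound.** Take $K$ disjoint blocks of $n=\lfloor d/K\rfloor$ coordinates. Choose independently and uniformly an index $v_j$ in each block, signs $\sigma_j$, and $x\in\{\pm1\}^d$. Let $\theta=(B/K)\sum_j\sigma_je_{v_j}$ and $u_j=\sigma_jx_{v_j}$. Then $u$ is uniform and $\langle\theta,x\rangle=s(u)$.

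Let $\Xi(\theta,x):=\xi(u)$. For any function $F$ of $x$,

$$
\mathbb E_\theta\big(\mathbb E_x\,\Xi(\theta,x)F(x)\big)^2=\sum_S\hat\xi(S)^2\,\mathbb E_v\,\hat F(\{v_j:j\in S\})^2\le\max_S\hat\xi(S)^2\,n^{-k}\,\mathbb E F^2.
$$

So $\Xi$ has $L^2$ operator norm at most $\max_S|\hat\xi(S)|\,n^{-k/2}$. The trace norm of $Q$ is at most $\sqrt{N+1}\,(\mathbb EQ^2)^{1/2}\le A\sqrt{N+1}$. By (8),

$$
1\le\mathbb E[\Xi Q]\le A\sqrt{N+1}\,\max_S|\hat\xi(S)|\,n^{-k/2},
$$

which gives $N=\Omega(d^k)$. ∎

## Appendix B: Proofs of Bounded Proxy Degree

**Proof of Theorem 2.** Adding $b_y$ to the loss shifts a certificate by $b_+-b_-$, so we take $b_y=0$.

**Opposite signs.** At $p=1/2$, the function $\ell(s)+\ell(-s)$ is minimized at $0$. Hence $H=\omega\ell(0)+\min\{0,(a_++a_-)/2\}$. Any continuous $Q_y\le c(\cdot,y)$ has $Q_y(0)\le\omega\ell(0)+\min\{0,a_y\}$. If $a_+a_-<0$, the average of these two bounds is strictly less than $H$. This proves part 3.

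**Reduction to $a_y\ge0$.** Suppose that both $a_y\le0$. Then $c(s,y)\ge\omega\ell(ys)+a_y+|a_y|\mathbf 1_{s<0}$. The two sides differ only at $s=0$, where the right side is the right-hand limit of $c$, so they have the same Bayes risk. Substituting $(-s,-y)$ for $(s,y)$ reduces the right side to the case $a_y\ge0$, which we now assume.

**Tangent lines.** Fix $p\in(0,1)$. Let $\ell_y(s):=\omega\ell(ys)$ and $\bar\ell:=\sum_yp_y\ell_y$, and let $\tau$ minimize $\bar\ell$ on $I$. There are affine functions $T_y\le\ell_y$ on $I$, with bounded coefficients and equality at $\tau$, such that $\sum_yp_yT_y\equiv\bar\ell(\tau)$.

- For a regular loss, take $T_y(s)=\ell_y(\tau)+(\ell_y'(\tau)-\bar\ell'(\tau))(s-\tau)$. This is a lower bound because $\bar\ell'(\tau)(s-\tau)\ge0$ on $I$.
- For the hinge with $p>1/2$, take $\tau=1$, $T_-(s)=\omega(1+s)$ and $T_+(s)=\omega r(1-s)$, where $r=(1-p)/p$. For $p\le1/2$, use the mirror image, with $\tau=-1$.

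If $p\le1/2$, then $\tau\le0$ and $H(p)=\bar\ell(\tau)$, so $Q_y=T_y$ gives a certificate. From now on let $p>1/2$, so that $\tau>0$.

**Correcting the tangents.** Each $E_y:=\ell_y-T_y$ is convex, nonnegative and zero at $\tau$. It is therefore nonincreasing on $[-B,0]$. Let

$$
\Gamma:=\sum_yp_yE_y(0)=\bar\ell(0)-\bar\ell(\tau)>0,\qquad\bar a:=\sum_yp_ya_y,\qquad h:=\min\{\Gamma,\bar a\}.
$$

The best nonpositive score is $0$ and the best positive score is $\tau$, so $H(p)=\bar\ell(\tau)+h$.

Put $u_y:=E_y(0)h/\Gamma$ and $v_y:=a_yh/\bar a$, with $v_y=0$ if $\bar a=0$. Then $0\le u_y\le E_y(0)$ and $0\le v_y\le a_y$, and both have $p$-average $h$. The differences $\delta_y:=u_y-v_y$ average to zero, so some label $z$ has $\delta_z\ge0\ge\delta_{-z}$. Note that $\delta_z\le E_z(0)$ and $|\delta_{-z}|\le1$.

Suppose that a polynomial $F$ satisfies

$$
F\ge\mathbf 1_{s\le0}\ \text{ on }I,\qquad E_z(0)F\le E_z\ \text{ on }[-B,0],\qquad\delta_zF\le E_z\ \text{ on }(0,B].\tag{9}
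$$

Let $Q_y:=T_y+v_y+\delta_yF$. Then $\sum_yp_yQ_y\equiv H(p)$. To obtain $Q_y\le c(\cdot,y)$ we need $v_y+\delta_yF\le E_y+a_y\mathbf 1_{s>0}$, which holds in all four cases.

- If $y=z$ and $s>0$, then $v_z\le a_z$ and $\delta_zF\le E_z$.
- If $y=z$ and $s\le0$, then $v_z+\delta_zF=u_z+\delta_z(F-1)\le E_z(0)F\le E_z$.
- If $y=-z$ and $s>0$, then $v_y+\delta_yF\le v_y\le a_y$.
- If $y=-z$ and $s\le0$, then $v_y+\delta_yF\le u_y\le E_y(0)\le E_y(s)$.

It remains to construct $F$ with bounded degree, such that both $\delta_yF$ have bounded coefficients.

**Regular losses.** Let $\sigma:=\min_I\ell''$. Let $J$ be the cubic Hermite interpolant of $E_z$ at the nodes $0,0,\tau,\tau$. Then

$$
E_z(s)=J(s)+\omega\,s^2(s-\tau)^2\,\varrho_z(\tau,s),
$$

where $\varrho_z(\tau,s)$ is the fourth divided difference of $s\mapsto\ell(zs)$ at $0,0,\tau,\tau,s$. Since $\ell$ is $C^4$, the Hermite–Genocchi formula shows that $\varrho_z$ is continuous on the compact set $[0,B]\times I$, including where nodes coincide.

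By the Weierstrass theorem there are bivariate polynomials $\hat\varrho_z$, depending only on $\ell$ and $B$, with $0\le\varrho_z-\hat\varrho_z\le\sigma/8B^2$. Let

$$
P(s):=J(s)+\omega\,s^2(s-\tau)^2\,\hat\varrho_z(\tau,s).
$$

Since $|s|$ and $|s-\tau|$ are at most $2B$,

$$
0\le E_z(s)-P(s)\le\tfrac{\omega\sigma}{2}\min\{s^2,(s-\tau)^2\}.
$$

Strong convexity gives $E_z(s)\ge\frac{\omega\sigma}2(s-\tau)^2$ on $I$, and $E_z(s)\ge E_z(0)+\frac{\omega\sigma}2s^2$ for $s\le0$. Hence $E_z(0)\mathbf 1_{s\le0}\le P\le E_z$, and $F:=P/E_z(0)$ satisfies (9).

The Newton coefficients of $J$ are divided differences of $E_z$ of order at most three. So $P$ has bounded degree and coefficients $O(\omega)$, uniformly in $\tau$. Because $\delta_z\le E_z(0)$, the coefficients of $\delta_zF$ are bounded. For the other label there are two cases.

- If $p\le3/4$, then $|\delta_{-z}|=\delta_zp_z/p_{-z}\le3\delta_z$.
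- If $p>3/4$, then $\bar\ell'(0)\le-\omega|\ell'(0)|/2$, so $\tau\ge\tau_0:=\min\{B,|\ell'(0)|/(2\max_I\ell'')\}$. Thus $E_z(0)\ge\omega\sigma\tau_0^2/2$, and $F$ itself has bounded coefficients.

For the squared loss, $\tau=2p-1$ and $E_z=\omega(s-\tau)^2$. We take $P=E_z$, and every constant is absolute. This proves part 1.

**The hinge loss.** Here $E_-(0)=0$, so we may take $z=+1$, and then $\delta_+=rv_-\le r\le1$. Also,

$$
E_+(s)=\omega(1-r)(1-s)_++\omega r(s-1)_+.
$$

Since $\omega\ge\kappa$, condition (9) holds for any polynomial with

$$
\mathbf 1_{s\le0}\le F(s)\le(1-s)_++\kappa(s-1)_+\quad\text{on }I.\tag{10}
$$

Let $K(s):=1-(s-\frac12)^2/(B+1)^2$, and define

$$
Y(s):=1-\frac{\int_0^suK(u)^n\,du}{\int_0^1uK(u)^n\,du},\qquad F(s):=(1-s)Y(s).
$$

The denominator is at least $K(1/4)^n/4$, while $0<K\le K(0)$ on $I\setminus(0,1)$. On that set, $|Y'(s)|\le\eta|s|$ with $\eta=4\exp(-3n/(16(B+1)^2))$. Choose $n=O(B^2\log(B/\kappa))$ so that $\eta\le\kappa/(B(B+1))$.

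Now $Y(0)=1$, $Y(1)=0$, and $Y'$ has the sign of $-s$. We check (10) on three intervals.

- On $[-B,0]$ we have $1-\eta s^2/2\le Y\le1$, so $1\le F\le1-s$.
- On $[0,1]$ we have $0\le Y\le1$, so $0\le F\le1-s$.
- On $[1,B]$ we have $-\kappa\le Y\le0$, so $0\le F\le\kappa(s-1)$.

This $F$ depends only on $B$ and $\kappa$, and $|\delta_y|\le1$. This proves part 2. ∎

**Proof of Theorem 3.** We establish (4). Let $\zeta=(c,p)$ range over the compact set $\mathcal C\times[0,1]$. It suffices to bound the degree and coefficients in a neighborhood of each $\zeta_0$.

The functions $R_\zeta$ and $\Delta_\zeta$ extend holomorphically to a common complex neighborhood of $I$. They depend continuously on $\zeta$, uniformly on compact sets. Since $R_{\zeta_0}\not\equiv0$, we can choose a small domain $\Omega=\{z\in\mathbb C:\mathrm{dist}(z,I)<r\}$ whose boundary contains no zero of $R_{\zeta_0}$. Let $n$ be the number of zeros inside, counted with multiplicity.

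By Hurwitz's theorem there is an $\eta>0$ such that, for all $\zeta$ near $\zeta_0$, the function $R_\zeta$ has exactly $n$ zeros in $\Omega$, all at distance at least $\eta$ from $\partial\Omega$, and $|R_\zeta|\ge\eta$ on $\partial\Omega$. All bounds below are uniform over these $\zeta$.

Let $Z$ be the monic polynomial with these zeros. Its coefficients are real and bounded, and $\eta^n\le|Z|\le(\operatorname{diam}\Omega)^n$ on $\partial\Omega$. The quotient $Z/R_\zeta$ is holomorphic, so the maximum principle gives a constant $C$ with

$$
|Z|\le C\,R_\zeta\quad\text{on }I.
$$

By Cauchy's formula, $\Delta_\zeta=J+Zh$ on $I$, where

$$
J(s)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Delta_\zeta(z)}{Z(z)}\,\frac{Z(z)-Z(s)}{z-s}\,dz,
\qquad
h(s)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Delta_\zeta(z)}{Z(z)(z-s)}\,dz.
$$

Both are real on $I$, by conjugate symmetry. The first is a polynomial of degree less than $n$ with bounded coefficients. The second is bounded on $I$, as is its derivative.

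A Bernstein polynomial $\hat h$ of fixed degree therefore has bounded coefficients and satisfies $|h-\hat h|\le1/C$ on $I$. For $q:=J+Z\hat h$, we get $|\Delta_\zeta-q|\le|Z|/C\le R_\zeta$. ∎

## Appendix C: Proof of the Convergence Rate

**Proof of Theorem 4.** Write $U:=G\sqrt kD^k$, $\Lambda:=\ln((m+2)/\delta)$ and $Z:=\sum_t\lambda_0^{(t)}$. Both $\lambda^{(t)}$ and $h^{(t)}$ are determined before $(x_t,y_t)$ is drawn, and $r_i^{(t)}$ has conditional mean $g_i(h^{(t)})$.

**The $\lambda$-player.** By construction, $\langle\lambda^{(t)},u^{(t)}\rangle=0$ and $|u_i^{(t)}|\le1$. Hoeffding's lemma gives $\ln\sum_i\lambda_i^{(t)}e^{\eta u_i^{(t)}}\le\eta^2/2$, where $\eta$ is the multiplier step size. Summing over $t$,

$$
\sum_tu_i^{(t)}\le\sqrt{2T\ln(m+1)}\qquad\text{for }0\le i\le m.\tag{11}
$$

For each $i\ge1$, the Hoeffding–Azuma inequality then shows that, except with probability $\delta/(m+2)$,

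$$
Z\,g_i(\bar h)=\sum_t\lambda_0^{(t)}g_i(h^{(t)})\le2\sqrt{2T\Lambda}\le T\epsilon_T.\tag{12}
$$

**The $\theta$-player.** We have $\|\mu(w,x)\|_2\le\|w\|_2\le\sqrt kD^k$, so $|q^p[\mu]|\le2U$. Also $|\Delta|\le L+2$. The rounding error in Lemma 1 is therefore at most $(U+L+2)/\sqrt T$.

The subgradients have norm at most $G$. Each of the two copies of projected gradient descent thus has regret at most $U\sqrt T$ on its own rounds, against every $\phi(\theta)$.

Fix a distribution $\nu$ on $\Theta$. Let $\nu_t=\nu$ if $\lambda_0^{(t)}\ge\kappa$, and $\nu_t=\nu'$ otherwise. Define

$$
C_t:=\mathbb E_{\theta\sim\nu_t}\,c^{\lambda^{(t)},x_t}(f(x_t;\theta),y_t).
$$

Applying rounding, the regret bounds and lifting, in that order, gives

$$
\sum_t\langle\hat\lambda^{(t)},r^{(t)}\rangle\le\sum_tC_t+(3U+L+2)\sqrt T.
$$

Since $r_0^{(t)}\ge0$, we have $\lambda_0^{(t)}r_0^{(t)}\le\langle\hat\lambda^{(t)},r^{(t)}\rangle+u_0^{(t)}$. Use (11) for $i=0$. Then apply Hoeffding–Azuma to $\lambda_0^{(t)}r_0^{(t)}-C_t\in[-L-1,L+1]$. Except with probability $\delta/(m+2)$,

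$$
Z\,g_0(\bar h)\le\sum_t\sum_{i=0}^m\hat\lambda_i^{(t)}g_i(\nu_t)+T\epsilon_T.\tag{13}
$$

**Feasibility.** A round with $\lambda_0^{(t)}<\kappa$ contributes at most $\kappa L-(1-\kappa)\gamma=-\gamma/2$ to the sum in (13). With $\nu=\nu'$, every other round contributes at most $\lambda_0^{(t)}(L+\gamma)-\gamma$. Since $g_0\ge0$,

$$
0\le Z(L+\gamma)-T\gamma/2+T\epsilon_T.
$$

Hence $Z\ge\kappa T/2$, and (12) gives the feasibility claim.

**Optimality.** For a feasible $\nu$, every round contributes at most $\lambda_0^{(t)}g_0(\nu)$ to (13). So $g_0(\bar h)\le g_0(\nu)+2\epsilon_T/\kappa$. We have used $m+2$ events in all. Letting $g_0(\nu)$ decrease to $\mathrm{OPT}$, and using continuity of probability along decreasing events, completes the proof. ∎

**The oracle version.** The oracle guarantee and Lemma 1 give, for every round and every $\nu$,

$$
\sum_i\hat\lambda_i^{(t)}g_i(h^{(t)})\le\sum_i\hat\lambda_i^{(t)}g_i(\nu)+\rho+\frac{G\sqrt kB^k+L+2}{\sqrt T}.
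$$

By (11) and Hoeffding–Azuma, $-\sum_t\sum_{i\ge1}\lambda_i^{(t)}g_i(h^{(t)})\le2\sqrt{2T\Lambda}$, except with probability $\delta/(m+2)$. Adding these inequalities gives (13) with $\epsilon_T+\rho$ in place of $\epsilon_T$. The rest of the proof is unchanged.

## Appendix D: Proofs of Lower Bounds

**Proof of Theorem 5.**

**Part 1.** Choose $z$ and a probability vector $\lambda$ such that the numbers $a_y=\sum_i\lambda_i\alpha_i(z,y)$ have opposite signs. Exchanging the labels if necessary, assume that $a_+<0<a_-$. Let $a:=\min_y|a_y|$ and $\eta:=a/500$.

Take a distribution on which some halfspace has error at most $\eta$. Scale its examples into the unit ball and give each the attribute $z$. Using $O(1)$ examples, compute an estimate $\hat\pi$ of $\pi=\Pr\{y=+1\}$ that is accurate to within $\eta$ with probability $0.99$. Set $b_i:=\hat\pi\alpha_i(z,+1)+3\eta$.

The good halfspace has $\mathbb E[\alpha_i\mathbf 1_{f>0}]\le\pi\alpha_i(z,+1)+\eta\le b_i-\eta$, so the margin condition holds. If $h$ violates the constraints by at most $\eta$, then

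$$
a\cdot\mathrm{err}(h)\le|a_+|\Pr\{h\le0,y=+1\}+a_-\Pr\{h>0,y=-1\}=\mathbb E[a_y\mathbf 1_{h>0}]-\pi a_+\le5\eta.
$$

So $\mathrm{err}(h)\le0.01$ with probability at least $0.89$. By Markov's inequality, fixing the random bits of $h$ then gives error at most $1/4$ with probability at least $0.96$.

For the sample bound, use the uniform distribution on $e_1,\dots,e_d$ with a uniformly random labeling, which a halfspace realizes. The reduction has expected error at most $0.12$. Any learner that sees at most $d/2$ examples has expected error at least $1/4$.

**Part 2.** We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). After adding unused variables, we may assume that there are $n$ variables and at most $n$ clauses, with $n$ large. List the vectors

$$
e_0;\qquad e_j\text{ and }e_0-e_j\text{ for each variable }j;\qquad\pm(e_i+e_j+e_l-e_0)\text{ for each clause }\{i,j,l\},
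$$

each scaled by $1/2$. There are $n'\le4n+1$ of them. Let $\psi(x)$ be uniform on the list. Independently, let $y=+1$ with probability $p=1/2+1/n$. The constraint is $\Pr\{f>0\}\le b:=(n+1)/n'$, which $\theta=0$ satisfies with margin at least $1/4$.

Use the notation of Appendix B with $\omega=1$. Then $\tau$ has order $1/n$ and $\Gamma$ has order $1/n^2$. By strong convexity,

$$
\bar\ell(s)-\bar\ell(0)+\Gamma\mathbf 1_{s>0}\ge\tfrac\sigma2\big(s-\tau\mathbf 1_{s>0}\big)^2.\tag{14}
$$

Suppose that $A\in\{0,1\}^n$ is a satisfying assignment. The model $\theta=2\tau(1,A)$ lies in $\Theta$. It gives score $\tau$ to $n+1$ listed vectors and score $0$ to the rest. Hence $\mathrm{OPT}\le\bar\ell(0)-\Gamma b$.

Let $\nu$ be $\epsilon$-optimal and $\epsilon$-feasible, with $\epsilon=n^{-4}$. Under $\nu$, the left side of (14) has mean at most $2\epsilon$. Since that mean is nonnegative, the coverage of $\nu$ is at least $b-\epsilon/\Gamma\ge1/8$. By Markov's inequality, with probability at least $1/8-O(1/n)$ a model drawn from $\nu$ has some positive score and has every score within $\tau/10$ of $\tau\mathbf 1_{f>0}$.

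For such a model, the bits $\mathbf 1_{f>0}$ inherit every linear relation with coefficients $\pm1$ among at most five listed vectors. Clause vectors come in opposite pairs, so their bits are $0$. The bits of $e_j$ and $e_0-e_j$ sum to the bit of $e_0$. That bit must be $1$, since otherwise all bits would vanish. Finally, the bits of $e_i,e_j,e_l$ sum to $1$ for every clause, so they form a satisfying assignment.

**Part 3.** By Corollary 1, $\bar c(\cdot,p)\equiv H(p)$ for some $p\in(0,1)$, and $\Delta$ is not a polynomial. So $\Delta^{(K)}(0)\ne0$ for arbitrarily large $K$.

For $|S|=K$, let $\chi_S(x)=\prod_{j\in S}x_j$. Take $x$ uniform and $\Pr\{y=+1\mid x\}=p+\eta\chi_S(x)$, where $\eta=\min\{p,1-p\}$. Any predictor $h$ has risk

$$
H(p)+\eta\,\mathbb E[\chi_S(x)\Delta(h(x))].
$$

For $h(x)=\iota\sum_{j\in S}x_j$, the expectation is $\iota^K(\Delta^{(K)}(0)+o(1))$ as $\iota\to0$. Negating one weight reverses its sign. Thus $\mathrm{OPT}\le H(p)-2\epsilon$ for some $\epsilon>0$ independent of $d$. An $\epsilon$-optimal predictor therefore gives a bounded function with constant correlation with $\chi_S$.

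We finish with the parity argument of Kearns (1998). Answer every query as if $\Pr\{y=+1\mid x\}=p$. By Parseval's identity, an answer with tolerance $\tau'$ is invalid for only $O(1/\tau'^2)$ sets $S$, and the final predictor is $\epsilon$-optimal for only $O(1)$ sets. To succeed for a uniformly random $S$, the algorithm needs $\Omega(\tau'^2d^K)$ queries. Since $K$ can be arbitrarily large, the claim follows. ∎
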